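# The Measurement Complexity of Compressive Reinforcement Learning with Oblique Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Compressive sensing takes linear measurements of a signal before a basis for it has been chosen. This paper determines how many such measurements of a value function are needed to recover its fixed point (FP), Bellman residual (BR) or hybrid approximation in $d$ features. For every stable oblique projection method and every weighted Euclidean norm, we give a spectral formula for this number. The formula is exact up to absolute constants, even when measurements may be adaptive. On a trajectory of length $n$, recovering the FP solution to relative accuracy $\epsilon$ in the Bellman residual norm takes

$$\Theta\Big(\min\Big\{n,\ \frac{d}{(1-\gamma)\epsilon^2},\ \Big(\frac{n^2d}{\epsilon^2}\Big)^{1/3}\Big\}\Big)$$

measurements. The last term is independent of the discount factor $\gamma$. We show that the same cube-root law holds, in the energy norm, for every Markov chain on $n$ states. Finally, we show that keeping a weighted subset of transitions cannot match this law, and that unstable off-policy methods require $\Omega(n)$ measurements.

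## 1 Introduction

This paper studies the basic quantitative question of *compressive reinforcement learning*: how many linear measurements of a value function determine its approximation? Liu and Mahadevan [12] proposed this paradigm by analogy with compressed sensing. They combined random projections with Scherrer's description of the FP and BR methods as oblique projections [20], which also covers hybrid methods [9]. They left the size of the random projection as a question for further work.

The analyses in [8, 11, 12, 17] compress the feature coordinates. Here, as in compressed sensing, the value function itself is measured, and the goal is to reproduce the solution that the full data would have given. The features are arbitrary and may already have been compressed. For orthogonal projections, the number of measurements needed has order $k_0=d/\epsilon^2$ [3, 19], and sharp constants are known for sketched least squares [7]. For oblique projections, the closest work is that of Balabanov and Nouy [1]. Their sufficient sketch sizes grow with the conditioning of the operator, which for a Bellman equation deteriorates as $\gamma\to1$. We know of no earlier matching lower bound, or of a sublinear upper bound independent of $\gamma$.

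Theorem 1 gives the optimal order for each individual method and Markov chain. Theorem 2 shows that $O((n^2k_0)^{1/3})$ measurements suffice in the energy norm for all chains and discount factors. Theorem 3 evaluates the formula for every hybrid method on a trajectory. Its two endpoints are as follows.

| Norm | FP | BR |
|---|---|---|
| Bellman residual | $\min\{n,\ k_0/(1-\gamma),\ (n^2k_0)^{1/3}\}$ | $\min\{n,\ k_0\}$ |
| Euclidean | $\min\{n,\ k_0/(1-\gamma)\}$ | $\min\{n,\ k_0/(1-\gamma)^2\}$ |

Table 1: Necessary and sufficient numbers of measurements, up to absolute constants

The cube-root law comes from a structural fact about Markov chains. After normalization by its symmetric part, a Bellman matrix has $j$-th singular value at most $2.5\,n/j$. The trace bound of Cohen et al. [4] gives $O(n/\sqrt j)$, which is too weak to yield any compression.

Several ideas are borrowed. Measuring dominant directions exactly and sketching the rest is the principle behind Hutch++ [13]. Gaussian rotation invariance is a standard tool against adaptive queries [21]. The determinant used in Section 5 appears in knot theory [14], and the principle that a polynomial with nonnegative coefficients has few zeros near the positive axis is due to Obrechkoff [15].

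Sections 2 and 3 set up the solution methods and the measurement model. Section 4 proves the general formula. Section 5 applies it to Markov chains and Section 6 to sampled trajectories. Section 7 states the limitations and remaining questions.

## 2 Least-squares Solutions of Markov Decision Processes

A prime denotes transposition, and $\|x\|_G^2=x'Gx$. The symbols $O$, $\gtrsim$ and $\asymp$ hide absolute constants only.

Fix a policy with transition matrix $P$ on $n$ states, reward vector $r$ and discount factor $\gamma<1$. Put $L=I-\gamma P$, so that the value function is $v=L^{-1}r$. Let $\Xi$ be a positive diagonal matrix of state weights, and let $\Phi$ be a feature matrix with independent columns. The hybrid method with parameter $\beta\in[0,1]$ solves

$$(\Phi-\beta\gamma P\Phi)'\,\Xi\,(r-L\Phi w)=0 .$$

The choice $\beta=0$ is FP, and $\beta=1$ is BR.

**Lemma 1** [12, 20]: When $\Phi'M\Phi$ is invertible, the hybrid solution $\Phi w$ is the oblique projection

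$$\Pi v=\Phi(\Phi'M\Phi)^{-1}\Phi'Mv,\qquad\text{where } M=(1-\beta)\,\Xi L+\beta\,L'\Xi L. \tag{1}$$

The first formula in (1) defines a method for any square matrix $M$. Write $M=U+W$, with $U$ symmetric and $W$ skew-symmetric. We call $M$ *stable* if $U\succ0$. In that case $\Pi v$ exists for every $\Phi$, and $\|\cdot\|_U$ is called the *energy norm*. For FP, this is the mixture of weighted and Dirichlet norms studied in [16].

There are two on-policy settings.

- In the *stationary* setting, the diagonal of $\Xi$ is a stationary distribution of $P$.
- In the *pathwise* setting [10, 12], the coordinates are $n$ successive time steps and $\Xi=I$. The matrix $P$ is the shift $(Px)_t=x_{t+1}$, with $x_{n+1}=0$, and $v$ is the vector of observed discounted returns.

In both settings $\|Px\|_\Xi\le\|x\|_\Xi$. Therefore

$$x'\Xi Lx\ge(1-\gamma)\|x\|_\Xi^2,\qquad x'\Xi Lx\ge\tfrac12\|Lx\|_\Xi^2, \tag{2}$$

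and $M$ is stable for every $\beta$.

## 3 Measuring an Oblique Projection

Fix $1\le d\le n$ and two positive definite matrices. The matrix $G$ measures the error caused by compression, and $Q$ measures the method's own residual.

**Definition 1:** A *$k$-measurement scheme* knows $M,G,Q,d$ and $\epsilon$. It chooses $s_1,\dots,s_k\in\mathbb R^n$, possibly at random and adaptively. After choosing $s_i$, it learns $s_i'v$ and $s_i'\Phi$. It is then shown all of $\Phi$ and returns $\hat v$. For every $v$ and every $\Phi$ with at most $d$ columns for which $\Pi v$ exists, it must satisfy

$$\|\hat v-\Pi v\|_G\le\epsilon\,\|v-\Pi v\|_Q \tag{3}$$

with probability at least $0.9$. The least possible $k$ is denoted $k^*$.

Each $s_i'v$ is a linear measurement of the rewards. In the pathwise setting, $M$ depends only on $n$, $\gamma$ and $\beta$, so the scheme needs no knowledge of the dynamics. Revealing $\Phi$ strengthens the lower bounds. The upper bounds of Sections 5 and 6 do not use it.

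**Definition 2:** For stable $M$, let $a_1\ge\dots\ge a_n$ be the singular values of $U^{-1/2}MQ^{-1/2}$, and set $a_{n+1}=0$. Let $\lambda_G$ be the largest eigenvalue of $U^{-1}G$, and let $t_G$ be the sum of its $d$ largest eigenvalues. Define $\lambda_Q$ and $t_Q$ in the same way. The *oblique dimension* is

$$K=\min_{0\le j\le n}\Big\{\,j+\frac{a_{j+1}^2\,t_G}{\epsilon^2}\Big\}. \tag{4}$$

**Lemma 2:** We have $a_n^2\lambda_Q\ge1$. If $\epsilon^2t_Q\le t_G$, then $K\ge d$.

**Proof:** The matrix $U^{-1/2}MU^{-1/2}$ is the identity plus a skew matrix, so its singular values are at least $1$. It factors as $(U^{-1/2}MQ^{-1/2})(Q^{1/2}U^{-1/2})$. Let $\lambda_i$ be the $i$-th largest eigenvalue of $U^{-1}Q$. Weyl's product inequality gives $a_{j+1}^2\lambda_i\ge1$ whenever $i+j\le n$. The first claim is the case $i=1$, $j=n-1$. Summing over $i\le d-j$ gives $a_{j+1}^2t_Q\ge d-j$, which proves the second. ∎

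**Lemma 3** [6]: Let an $m\times p$ matrix, $m\ge p$, have independent standard Gaussian entries. Each of the bounds

$$s_{\max}\le\sqrt m+\sqrt p+t,\qquad s_{\min}\ge\sqrt m-\sqrt p-t$$

on its singular values fails with probability at most $e^{-t^2/2}$.

Consequently, let $\Omega$ have $m$ rows and independent $N(0,1/m)$ entries, and let $\eta\le1$. Then $m=O((p+\log(1/\delta))/\eta^2)$ rows ensure, with probability $1-\delta$, that

$$|x'(\Omega'\Omega-I)y|\le\eta\|x\|\|y\|$$

for all $x,y$ in a fixed $p$-dimensional subspace.

**Definition 3:** Factor $Q=C'C$ with $C$ square, and define $B$ by $M=B'C$. Let $E$ be an orthogonal projector of rank $j<n$. The *deflated random projection* $S$ has $j+m$ rows: an orthonormal basis of the range of $E$, followed by the rows of $\Omega(I-E)$. Put

$$\tilde M=(SB)'(SC)=M+B'(I-E)(\Omega'\Omega-I)(I-E)C \tag{5}$$

and $a_E=\|(I-E)BU^{-1/2}\|$.

The matrix $BU^{-1/2}$ has singular values $a_1,\dots,a_n$. The smallest value of $a_E$ is therefore $a_{j+1}$, attained by projecting onto its leading $j$ left singular vectors.

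## 4 Measurement Bound Analysis

Throughout this section $M$ is stable, except in Proposition 4.

**Proposition 1:** (Upper bound) $k^*=O(d+K)$.

**Proof:** Let $j$ attain the minimum in (4). If $j=n$, measure all of $v$. Otherwise choose $E$ with $a_E=a_{j+1}$ and proceed in two steps.

(1) Take an independent Gaussian matrix $\Omega_0$ with $O(d)$ rows. Let $v_0$ minimize $\|\Omega_0C(v-x)\|$ over $x\in span(\Phi)$. By Lemma 3 with $\eta=1/2$, with probability $0.95$,

$$\|v-v_0\|_Q^2\le3\|v-\Pi v\|_Q^2 .$$

(2) Change the basis of the feature space so that $\Phi'U\Phi=I$. Then $A=\Phi'M\Phi$ is the identity plus a skew matrix, and $\|A^{-1}\|\le1$. From the measurements $SCv$, compute

$$\hat v=v_0+\Phi A^{-1}\Phi'\tilde M(v-v_0).$$

Since $\Pi v_0=v_0$, the error $\hat v-\Pi v$ equals $\Phi u$, where $u=A^{-1}\Phi'(\tilde M-M)(v-v_0)$.

For fixed $y$, the vector $(\Omega'\Omega-I)y$ has mean zero and covariance $(\|y\|^2I+yy')/m$. Also, $\|(I-E)B\Phi\|\le a_{j+1}$. Thus, given $v_0$, equation (5) yields

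$$\mathbb E\,uu'\preceq\frac{2a_{j+1}^2}{m}\|v-v_0\|_Q^2\,I .$$

Ky Fan's maximum principle gives $\operatorname{tr}(\Phi'G\Phi)\le t_G$. By Markov's inequality, with overall probability at least $0.9$,

$$\|\hat v-\Pi v\|_G^2\le\frac{120\,a_{j+1}^2t_G}{m}\|v-\Pi v\|_Q^2 .$$

Take $m=\lceil120\,a_{j+1}^2t_G/\epsilon^2\rceil$. ∎

The next scheme sees the features only through their measurements.

**Proposition 2:** (Fully compressed solution) With

$$m=O\Big(a_E^2\big(\lambda_Q+\lambda_G/\epsilon^2\big)\big(d+\log(1/\delta)\big)\Big),$$

the vector $\hat v=\Phi(\Phi'\tilde M\Phi)^{-1}\Phi'\tilde Mv$ exists and satisfies (3) with probability $1-\delta$. Its coefficients are computed from $2(j+m)$ nonadaptive measurements, the rows of $SB$ and $SC$.

**Proof:** Set $\eta=(2a_E)^{-1}\min\{\lambda_Q^{-1/2},\epsilon\lambda_G^{-1/2}\}$, which is at most $1/2$ by Lemma 2. Apply Lemma 3 to the span of the columns of $(I-E)B\Phi$ and $(I-E)C[\Phi,v]$. By (5),

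$$|x'(\tilde M-M)y|\le\eta a_E\|x\|_U\|y\|_Q \tag{6}$$

for all $x\in span(\Phi)$ and $y\in span(\Phi,v)$. In particular, $x'\tilde Mx\ge\frac12\|x\|_U^2$ on $span(\Phi)$, so $\hat v$ exists.

Put $x=\hat v-\Pi v$ and $e=v-\Pi v$. Then $x'\tilde M(e-x)=0$ and $x'Me=0$. Hence

$$\|x\|_U^2=x'(\tilde M-M)(e-x)\le\eta a_E\|x\|_U\|e\|_Q+\tfrac12\|x\|_U^2 .$$

It follows that $\|x\|_G\le\sqrt{\lambda_G}\,\|x\|_U\le2\eta a_E\sqrt{\lambda_G}\,\|e\|_Q\le\epsilon\|e\|_Q$. ∎

**Remark:** By a union bound, one matrix $S$ serves all $d$-element subsets of an overcomplete basis of size $D$, at the cost of replacing $d$ by $d\log(eD/d)$. Features may therefore be selected after the data have been compressed.

The lower bound uses a random input, most of which no scheme can see.

**Lemma 4:** Let $d\le k$, and let $\mathcal X\subseteq\mathbb R^n$ be a subspace of dimension $N=100k$. Let $y$ and the $d$ columns of $\sqrt N X$ be independent standard Gaussian vectors in $\mathcal X$. Run a $k$-measurement scheme on $\Phi=Z+\eta X$ and $v=M^{-1}y$, where $Z$ and $\eta$ are fixed. There is a $\sigma$-field $\mathcal F$, determining $X$, $\hat v$ and an orthogonal projector $R$, with the following properties.

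(a) Given $\mathcal F$, the vector $y$ is Gaussian with covariance $R$.

(b) With probability at least $0.97$, we have $\frac14I\preceq X'RX\preceq X'X\preceq2I$.

(c) Let $V=\operatorname{tr}(G\operatorname{Cov}(\Pi v\mid\mathcal F))$. With probability at least $0.52$, we have $\|\hat v-\Pi v\|_G^2\ge V/12$.

**Proof:** Condition on the scheme's random bits. The answer to a query $s$ is determined by the rows $u'[X,y]$ for two vectors $u$, namely the projections of $s$ and $(M^{-1})'s$ onto $\mathcal X$. Reveal both rows. Orthonormalize these directions as they arrive, and add further directions at the end so that exactly $2k$ are revealed.

Each direction depends only on earlier rows. By induction and rotation invariance, given the revealed rows, those in the other $98k$ directions keep their original independent Gaussian law. Let $R$ project onto these directions. Let $\mathcal F$ be generated by the random bits, the revealed rows and $X$. This proves (a).

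Apply Lemma 3 with $t=3\sqrt k$. Except with probability $2e^{-4.5}<0.03$, we have $s_{\max}(X)\le1.4$ and $s_{\min}(RX)\ge(\sqrt{98}-4)/10>1/2$. This proves (b).

For (c), let $Y$ be a Gaussian vector with any mean, whose covariance has eigenvalues $\mu_i$ with sum $V>0$. For $\theta>0$,

$$\mathbb E\,e^{-\theta\|Y\|^2}\le\prod_i(1+2\theta\mu_i)^{-1/2}\le(2\theta V)^{-1/2}.$$

Taking $\theta=6/V$ gives $\Pr(\|Y\|^2\le V/12)\le\sqrt{e/12}<0.48$. Apply this to $Y=G^{1/2}(\hat v-\Pi v)$, conditionally on $\mathcal F$. ∎

From now on, $c_0=1/14000$.

**Proposition 3:** (Lower bound) If $\epsilon^2t_Q\le c_0t_G$, then $k^*\gtrsim K$.

**Proof:** Consider any $k$-measurement scheme. First, $k\ge d$. Indeed, fix $\Phi$ with $d$ columns and let $v$ be Gaussian in its span. Then (3) requires exact recovery, while fewer than $d$ measurements leave a conditional law without atoms.

Put $N=100k$ and $J=202k$. If $J>n$, then $K\le n<202k$ and we are done. Assume that $J\le n$. The change of variables $x\mapsto U^{1/2}x$ preserves the problem and all quantities in Definition 2, so we may take $U=I$.

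(1) *Directions in which errors are expensive.* Let $g_1\ge g_2\ge\cdots$ be the eigenvalues of $G$, and let $\mathcal G$ be the span of its leading $d$ eigenvectors. For $i\le\lceil d/2\rceil$, choose a unit vector $z_i$ in the span of the leading $2i-1$ eigenvectors, orthogonal to $z_l$ and $Wz_l$ for all $l<i$. There are only $2i-2$ constraints, so this is possible. Let $Z$ consist of these columns, padded with zero columns to width $d$. Then $Z'Z\preceq I$, $Z'WZ=0$ and

$$\operatorname{tr}(Z'GZ)\ge\sum_{i\le\lceil d/2\rceil}g_{2i-1}\ge t_G/2 .$$

(2) *Directions in which residuals are cheap.* On the span of the leading $J$ eigenvectors of $MQ^{-1}M'$,

$$\|M^{-1}y\|_Q^2=y'(MQ^{-1}M')^{-1}y\le\|y\|^2/a_J^2. \tag{7}$$

Choose unit vectors $x_1,\dots,x_N$ successively in this span. Require $x_i$ to be orthogonal to $\mathcal G$, to the columns of $WZ$, and to $x_l$ and $Wx_l$ for $l<i$. There are fewer than $2d+2N\le J$ constraints. Let $\mathcal X$ be the span of the $x_i$.

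(3) *The hard input.* Apply Lemma 4 with $\eta=1$. By construction, $\Phi'W\Phi=0$, $Z'X=Z'GX=0$ and $Z'y=0$. Therefore

$$A=\Phi'M\Phi=\Phi'\Phi=Z'Z+X'X,\qquad \Pi v=\Phi A^{-1}\Phi'y=\Phi A^{-1}X'y .$$

Thus $\Pi v$ is the orthogonal projection of $y$ onto a $d$-dimensional space that is independent of $y$. Ky Fan's principle gives $\mathbb E\|\Pi v\|_Q^2\le t_Q$, and (7) gives $\mathbb E\|v\|_Q^2\le N/a_J^2$. By Markov's inequality, with probability at least $3/4$,

$$\|v-\Pi v\|_Q^2\le8\,(t_Q+N/a_J^2). \tag{8}$$

On the event in Lemma 4(b), we have $A\preceq3I$. The conditional covariance of the coefficient vector is then

$$A^{-1}X'RXA^{-1}\succeq\tfrac14A^{-2}\succeq\tfrac1{36}I .$$

Hence $V\ge\operatorname{tr}(\Phi'G\Phi)/36\ge\operatorname{tr}(Z'GZ)/36\ge t_G/72$.

The failure probabilities of inequalities (3) and (8) and of Lemma 4(b) and (c) sum to at most $0.86$. All four therefore hold on some outcome, which gives

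$$t_G/864\le8\epsilon^2(t_Q+N/a_J^2).$$

Since $6912\,c_0<1/2$, we obtain $a_J^2t_G/\epsilon^2\le13824\,N$. Taking $j=J-1$ in (4) shows that $K=O(k)$. ∎

We can now state the main result.

**Theorem 1:** For every stable $M$, all positive definite $G$ and $Q$, and every $\epsilon>0$ with $\epsilon^2t_Q\le c_0t_G$,

$$k^*\asymp\min_{0\le j\le n}\Big\{\,j+\frac{a_{j+1}^2\,t_G}{\epsilon^2}\Big\}.$$

Nonadaptive measurements attain this order. When $G=Q$, the condition on $\epsilon$ is simply $\epsilon^2\le c_0$.

**Proof:** Combine Propositions 1 and 3 with the bound $K\ge d$ of Lemma 2. ∎

Stability cannot be dropped from the upper bound.

**Proposition 4:** (Unstable methods) Suppose that $M$ is invertible, and that $U$ has a positive eigenvalue but is not positive definite. For any $G=Q$ and $\epsilon^2\le c_0$, we have $k^*\ge(n-3)/100$, even when $d=1$.

**Proof:** As before, any scheme has $k\ge1$. Suppose that $100k\le n-3$. By continuity, for every small $\eta>0$ there is a vector $z$ with $\|z\|_G=1$ and $z'Uz=\eta^2$. Choose $\mathcal X$ orthogonal to $z$, $Uz$ and $Gz$, and apply Lemma 4 to the single feature $\phi=z+\eta x$. Then $\|\phi\|_G\ge1$ and, almost surely,

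$$\Pi v=\frac{x'y}{\eta\,(1+x'Ux)}\,\phi .$$

Let $T=\mathbb E(\|\Pi v\|_G^2\mid x)$. On the event in Lemma 4(b),

$$T\ge\frac1{4\eta^2(1+2\|U\|)^2},\qquad V\ge T/8 .$$

Apply Markov's inequality conditionally on $x$, and combine the four events as in Proposition 3. On some outcome,

$$T/96\le8\epsilon^2\big(T+\mathbb E\|v\|_G^2\big).$$

Here $768\epsilon^2<1/2$, and $\mathbb E\|v\|_G^2\le\operatorname{tr}((M^{-1})'GM^{-1})$ regardless of $\eta$. This is a contradiction for small $\eta$. ∎

**Remark:** For FP with any state weights, $\mathbf 1'M\mathbf 1>0$. Every off-policy FP method is therefore covered by either Theorem 1 or Proposition 4.

## 5 Markov Chain Analysis

Take $G=Q=U$, and let $\tau_1\ge\dots\ge\tau_n\ge1$ be the singular values of $U^{-1/2}MU^{-1/2}$. With $k_0=d/\epsilon^2$ and $\tau_{n+1}=0$, Theorem 1 becomes

$$k^*\asymp\min_j\{\,j+k_0\tau_{j+1}^2\}, \tag{9}$$

and Proposition 2 attains this order. For an arbitrary stable matrix, all the $\tau_j$ can be large. Nonnegativity of transition probabilities prevents this.

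**Lemma 5** [22]: (Matrix-tree theorem) For an $n\times n$ matrix $Y$, give the edge $i\to l$ weight $-Y_{il}$ for $i\ne l$, and give the edge $i\to0$ weight $\sum_lY_{il}$. Then $\det Y$ is the sum, over spanning trees of $\{0,\dots,n\}$ directed toward $0$, of the products of their edge weights.

**Proposition 5:** Let $M=M_0+M_1$ be stable. Suppose that $M_0$ has nonpositive off-diagonal entries and nonnegative row and column sums, and that $M_1$ is symmetric positive semidefinite. Then, for all $y\ge0$,

$$\prod_{j=1}^n(1+y^2\tau_j^2)\le\big(y+\sqrt{1+y^2}\big)^{2n}. \tag{10}$$

In particular, $\tau_j\le2.5\,n/j$ for every $j$.

**Proof:** The skew matrix $U^{-1/2}WU^{-1/2}$ has eigenvalues $\mathrm i\sigma_j$, where the real numbers $\sigma_j$ are symmetric about zero. They can be ordered so that $\tau_j^2=1+\sigma_j^2$.

First suppose that $M_1=0$. In Lemma 5, every edge weight of $pM+qM'$ is a linear form in $p,q$ with nonnegative coefficients. Hence the polynomial $\det(pM+qM')$ has nonnegative coefficients. Substituting $p=e^{\mathrm i\theta}/2$ and $q=e^{-\mathrm i\theta}/2$, and using the triangle inequality, gives

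$$|\det(U\cos\theta+\mathrm iW\sin\theta)|\le\det U .$$

Thus $\prod_j|\cos\theta-\sigma_j\sin\theta|\le1$. Multiplying this by the same inequality at $-\theta$ gives

$$\prod_j|1-\tau_j^2\sin^2\theta|\le1 .$$

The polynomial $f(u)=\prod_j(1-\tau_j^2u^2)$ therefore satisfies $|f|\le1$ on $[-1,1]$.

The function $z^{2n}f((z+z^{-1})/2)$ is a polynomial in $z$. It is bounded by $1$ on the unit circle, and hence in the unit disk. At $z=-\mathrm i(\sqrt{1+y^2}-y)$ we have $(z+z^{-1})/2=\mathrm iy$, which proves (10).

Now let $M_1$ be arbitrary. By adding a small multiple of $I$ to $M_0$ and passing to the limit, we may assume that its symmetric part $U_0$ is positive definite. The matrices $M$ and $M_0$ have the same skew part. Since $U\succeq U_0$, the matrix $H=U^{-1/2}U_0^{1/2}$ is a contraction, and

$$U^{-1/2}WU^{-1/2}=H\,(U_0^{-1/2}WU_0^{-1/2})\,H' .$$

Adding $M_1$ therefore increases no $\tau_j$, and (10) persists.

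Finally, $y+\sqrt{1+y^2}\le e^y$. Taking $y=2/\tau_j$ in (10) gives $5^j\le e^{4n/\tau_j}$, and $4/\ln5<2.5$. ∎

**Theorem 2:** (Cube-root law) Let $G=Q=U$ and $\epsilon^2\le c_0$. In either on-policy setting, for every chain, every $\gamma<1$ and every $\beta\in[0,1]$,

$$k^*=O\big((n^2k_0)^{1/3}\big).$$

For FP with $1/2\le\gamma<1$, the supremum of $k^*$ over stationary chains on $n$ states has order

$$\min\Big\{n,\ \frac{k_0}{1-\gamma},\ (n^2k_0)^{1/3}\Big\}.$$

**Proof:** The matrix $\Xi L$ has nonpositive off-diagonal entries and nonnegative row and column sums. Proposition 5 therefore applies to (1). Take $j=\min\{n,\lfloor(n^2k_0)^{1/3}\rfloor\}$ in (9) to obtain the first claim.

For FP, put $h=1-\gamma$. By (2),

$$|x'My|\le\|x\|_\Xi\|Ly\|_\Xi\le\sqrt{2/h}\,\|x\|_U\|y\|_U .$$

So $\tau_1^2\le2/h$, and the choices $j=0$ and $j=n$ complete the upper bound.

For the lower bound, let $P$ be the directed $n$-cycle. Its values $\tau_j$ are the numbers

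$$\frac{|1-\gamma e^{\mathrm i\omega}|}{1-\gamma\cos\omega},\qquad\omega=2\pi l/n,\quad 0\le l<n .$$

Fix $j$, and put $l_0=\max\{j,\lceil n\sqrt h\rceil\}$. If $l_0\le n/8$, the frequencies with $l_0\le l\le2l_0$ lie in $[\sqrt h,\pi/2]$. There are at least $j$ of them, and each gives a value of at least

$$\frac{\gamma\sin\omega}{h+\omega^2/2}\gtrsim\frac n{l_0}.$$

If $l_0>n/8$, then $\tau_j\ge1\gtrsim n/l_0$ as well. Thus $\tau_j\gtrsim\min\{h^{-1/2},n/j\}$ in both cases.

Substitute this into (9). Since $k_0\tau_{j+1}^2\ge1$ for $j<n$, the term $j$ may be replaced by $j+1$ at the cost of a factor $2$. The inequality $u+\alpha/u^2\ge\alpha^{1/3}$, valid for $u,\alpha>0$, finishes the proof. ∎

## 6 Finite-sample Analysis

In the pathwise setting, the dominant directions can be replaced by block averages. This gives an explicit algorithm.

**Algorithm 1:** Hybrid Least Squares from Deflated Measurements

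**Input:** $(\Phi,r,\gamma,\beta,\ell,m)$

**Compute:**

- Split time into blocks of length $\ell$, the last possibly shorter. Let $E$ replace a sequence by its block means.
- Let $Sx$ consist of the block sums of $x$, each divided by the square root of the block length, together with the $m$ random correlations $\Omega(x-Ex)$.
- Store $\Psi_0=S\Phi$, $\Psi_1=SP\Phi$ and $Sr$.

**Return:** the solution $w$ of

$$(\Psi_0-\beta\gamma\Psi_1)'(\Psi_0-\gamma\Psi_1)\,w=(\Psi_0-\beta\gamma\Psi_1)'Sr .$$

This is the scheme of Proposition 2 with $C=L$ and $B=I-\beta\gamma P$. Here $Q=L'L$, so $\|v-\Pi v\|_Q=\|r-L\Pi v\|$ is the norm of the temporal-difference errors of the uncompressed solution.

**Theorem 3:** Consider the pathwise setting with $n\ge2$, $1/2\le\gamma<1$ and $\epsilon$ below a sufficiently small absolute constant. Put $h=1-\gamma$ and $b=1-\beta\gamma$.

(i) If $G=Q=L'L$, then

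$$k^*\asymp\min\Big\{n,\ \frac{b\,k_0}{h},\ k_0+(b^2n^2k_0)^{1/3}\Big\}.$$

(ii) The same formula holds for $G=bh\,I$ and $Q=L'L$, provided that $d\le n\sqrt{bh}$.

(iii) If $G=Q=I$, then $k^*\asymp\min\{n,\ k_0/(bh)\}$.

**Proof:** Write $\mathcal E(x)=\sum_{t=1}^n(x_t-x_{t+1})^2$. For $p,q\in[0,1]$, expanding the left side gives

$$\big((I-pP)x\big)'(I-qP)x=(1-p)(1-q)\|x\|^2+\frac{p+q}2\,\mathcal E(x)+\Big(\frac{p+q}2-pq\Big)x_1^2. \tag{11}$$

The last coefficient is nonnegative. Taking $p=\beta\gamma$ and $q=\gamma$, and also using (2), we obtain

$$\|x\|_U^2\ge bh\|x\|^2+\tfrac14\mathcal E(x),\qquad\|x\|_U^2\ge\tfrac12\|Lx\|^2. \tag{12}$$

(1) *Upper bounds in (i) and (ii).* By (12), both $\lambda_G$ and $\lambda_Q$ are at most $2$. Proposition 2 therefore needs $O(\operatorname{rank}E+a_E^2k_0)$ measurements.

Cauchy–Schwarz within each block gives $\|x-Ex\|^2\le\ell^2\mathcal E(x)$. Since $Bx=bx+\beta\gamma(I-P)x$, it follows from (12) that $a_E\le2(1+b\ell)$. The choice $\ell=\lceil(n/(b^2k_0))^{1/3}\rceil$ gives $O(k_0+(b^2n^2k_0)^{1/3})$ measurements.

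Taking $E=0$ instead gives $a_E\le\sqrt{b/h}+2$. Since $b\ge h$, this uses $O(bk_0/h)$ measurements. Measuring everything uses $n$.

(2) *Upper bound in (iii).* Now $C=I$, $B=M'$ and $\lambda_G=\lambda_Q\le1/(bh)$. We have $M'x=(1-\beta)L'x+\beta L'Lx$, with $\|L'x\|^2\le2x'Lx$ and $\|L\|\le2$. Convexity gives $\|M'x\|^2\le4\|x\|_U^2$. Thus $a_E\le2$ for $E=0$, and Proposition 2 applies.

(3) *Test vectors.* On the subspace $x_1=0$, every form (11) is diagonal in the sine basis $x_t=\sin(\pi i(t-1)/n)$, $1\le i<n$. The eigenvalues of $\mathcal E$ there are

$$\mu_i=4\sin^2\frac{\pi i}{2n}\le(\pi i/n)^2 .$$

Those of the form $\|x\|_U^2$ lie between $bh+\mu_i/4$ and $bh+\mu_i$. The $\lfloor n/2\rfloor$ modes with $i\ge n/2$ have $\mu_i\ge2$, and we call them the *high modes*. The estimates below apply the Courant–Fischer principle to spans of these modes.

(4) *Lower bounds in (i) and (ii).* On the high modes, $\|Lx\|^2\ge\|x\|_U^2/3$, so $t_G\ge d/9$ in case (i). In case (ii), the lowest $d$ modes give $t_G\ge d/(1+\pi^2)$. Since $t_Q\le2d$, Theorem 1 applies for small $\epsilon$.

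The numbers $a_j^2$ are the eigenvalues of the form $\|Bx\|^2$ relative to $\|x\|_U^2$. The lowest $j$ modes give

$$a_j^2\ge\frac{b^2}{bh+(\pi j/n)^2}\qquad(j<n),$$

and Lemma 2 gives $a_j^2\ge1/2$. For $j\le n-2$, the expression minimized in (4) is therefore at least a constant times

$$(j+1)+k_0+k_0\min\Big\{\frac bh,\ \frac{b^2n^2}{(j+1)^2}\Big\}\ \ge\ \min\Big\{\frac{bk_0}h,\ k_0+(b^2n^2k_0)^{1/3}\Big\}.$$

For larger $j$, it is at least $n/2$.

(5) *Lower bound in (iii).* On the high modes,

$$\frac{\|M'x\|^2}{\|x\|_U^2}\ge\frac{\|x\|_U^2}{\|x\|^2}\ge\frac12 .$$

Hence $K\gtrsim\min\{n,t_G/\epsilon^2\}$. For $i<n$, the $i$-th largest eigenvalue of $U^{-1}$ is at least $1/(bh+(\pi i/n)^2)$. Put $i_0=n\sqrt{bh}$, which is less than $n$.

- If $d\le i_0$, then $t_G\gtrsim d/(bh)$.
- If $1\le i_0<d$, then $t_G\gtrsim i_0/(bh)\ge n$.
- If $i_0<1$, the first eigenvalue alone gives $t_G\gtrsim n^2$.

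The claim follows in each case. ∎

Part (ii) determines how far a trajectory can be compressed before the loss reaches the usual statistical scale. Write $\|x\|_n=\|x\|/\sqrt n$.

**Corollary 1:** Consider pathwise FP with $1/2\le\gamma<1$, and let $n(1-\gamma)/d$ exceed a sufficiently large constant. Let $\sigma=\|r-L\Pi v\|_n$ be the root mean square temporal-difference error. To guarantee

$$\|\hat v-\Pi v\|_n\le\frac{\sigma}{1-\gamma}\sqrt{\frac dn} \tag{13}$$

with probability $0.9$, it is necessary and sufficient to take $\Theta\big(n(1-\gamma)^{1/3}\big)$ measurements.

**Proof:** Apply Theorem 3(ii) with $b=1$ and $\epsilon^2=d/(nh)$, so that $k_0=nh$. Algorithm 1 attains the bound with $\ell=\lceil h^{-1/3}\rceil$. ∎

**Remark:** Apart from logarithmic and conditioning factors, the right side of (13) has the form of the estimation term in [10], with $\sigma$ in place of the noise bound. At this accuracy, the best compression ratio is the cube root of the horizon $1/(1-\gamma)$.

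A natural alternative is to keep some transitions and discard the rest. Call a nonnegative diagonal matrix $\Lambda$ an *$\epsilon$-coreset* for pathwise FP if

$$|x'(\Lambda-I)Ly|\le\epsilon\|x\|_U\|y\|_U\qquad\text{for all }x,y\in span(\Phi). \tag{14}$$

Its size is the number of nonzero weights. This extends the notion of an Eulerian sparsifier [5] from graphs to features. For graphs on $d$ vertices, size $O(d/\epsilon^2)$ suffices [18]. By (6), Algorithm 1 with the parameters of Theorem 3(i) satisfies (14) with $S'S$ in place of $\Lambda$.

**Theorem 4:** Let $2\le d\le n$ and $\epsilon\le1/5$. In the worst case over $\Phi$, the smallest $\epsilon$-coreset has size of order

$$\min\{n,\ d^2,\ k_0/(1-\gamma)\}.$$

**Proof:** Put $h=1-\gamma$. Size $n$ is trivial. Carathéodory's theorem for cones reproduces the $d\times d$ matrix $\Phi'L\Phi$ exactly from $d^2$ of its summands.

By [2], for any $p$-dimensional subspace and any $\eta\le1$, some $\Lambda$ of size $O(p/\eta^2)$ satisfies $|x'(\Lambda-I)y|\le\eta\|x\|\|y\|$ on that subspace. Apply this to $span(\Phi,L\Phi)$ with $\eta=\epsilon\sqrt{h/2}$. By (2), the result is an $\epsilon$-coreset of size $O(k_0/h)$.

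For the lower bound, set

$$\ell=\min\Big\{\Big\lfloor\frac d2\Big\rfloor,\Big\lfloor\frac1{8h\epsilon^2}\Big\rfloor\Big\},\qquad p=\min\Big\{\Big\lfloor\frac d2\Big\rfloor,\Big\lfloor\frac n\ell\Big\rfloor\Big\}.$$

Divide the first $p\ell$ steps into $p$ blocks of length $\ell$. For $l\le\ell$, let $y_l$ equal $(-1)^i$ at position $l$ of block $i$, for every $i$, and vanish elsewhere. Let the features span the $p$ block indicators and the $\ell$ vectors $L^{-1}y_l$. Then

$$\|L^{-1}y_l\|_U^2=y_l'L^{-1}y_l=\sum_{i=1}^p\sum_{u=0}^{p-i}(-\gamma^\ell)^u\le p .$$

Fix an $\epsilon$-coreset and a position $l$. Suppose that this position has weight zero in exactly $q$ blocks. Let $z$ equal $(-1)^i$ throughout each such block $i$, and vanish elsewhere. Then $z'(\Lambda-I)y_l=-q$, while (11) gives $\|z\|_U^2\le p(h\ell+3)$. By (14),

$$q\le\epsilon p\sqrt{h\ell+3}\le p/2 .$$

This holds for every $l$. The coreset therefore has size at least $p\ell/2\gtrsim\min\{n,d^2,k_0/h\}$. ∎

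For example, fix $\epsilon$, and take $n=d^2$ and $1-\gamma\le1/d$. A coreset may then have to retain a constant fraction of the trajectory, although it is chosen with full knowledge of the features. Algorithm 1 needs only $O(n^{5/6})$ measurements, chosen without that knowledge.

## 7 Summary

We determined, up to absolute constants, the number of linear measurements needed to recover a stable oblique projection. An optimal scheme measures the dominant directions exactly and takes random correlations with the remainder. Adaptivity does not improve the order. Every Markov chain has few dominant directions in the energy norm, which gives a cube-root law independent of the discount factor. On a trajectory, block sums and random correlations attain this law for the Bellman residual. Which of FP and BR is easier to compress depends on the norm, as Table 1 shows.

The results concern policy evaluation and are worst-case over features and rewards. The lower bounds apply to reproducing the specified oblique solution, and do not cover other estimators of the true value function. The constants have not been optimized, and no experiments are reported. It remains open whether the full formula of Theorem 1 can be attained for every pair of norms without revealing $\Phi$, and how many measurements are needed to serve all the policies visited by policy iteration.
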